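# Maximum Likelihood Estimation of a Convex Density: Failure of Marshall's Inequality and Kiefer–Wolfowitz Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat F_n$ be the distribution function of the maximum likelihood estimator of a convex decreasing density, $\mathbb F_n$ the empirical distribution function, and $F$ any distribution function with a convex density $f$. The least squares estimator satisfies Marshall's inequality with constant 2. We show that the maximum likelihood estimator satisfies it with no constant: the largest value of $\|\hat F_n-F\|_\infty/\|\mathbb F_n-F\|_\infty$, over all $F$ and all samples of size $n$, is asymptotic to $|\zeta(\frac12)|\sqrt n/\log n$. For i.i.d. samples from $F$ we nevertheless prove a Dvoretzky–Kiefer–Wolfowitz inequality for $\hat F_n$ with universal constants. For such samples, $\|\hat F_n-\mathbb F_n\|_\infty=o_p(n^{-1/2})$ if and only if $f$ is strictly convex on its support. This distance is almost surely of exact order $(\log n/n)^{3/5}$ if and only if $f''/f^3$ is essentially bounded away from zero on the support.

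*AMS subject classifications.* Primary 62G07; secondary 62G20, 62G30, 62G35.

*Key words and phrases.* Convex density, maximum likelihood, least squares, Marshall's lemma, Kiefer–Wolfowitz theorem.

## 1 Introduction

Two classical results govern the distribution function of Grenander's (1956) estimator of a decreasing density. Marshall (1970) showed that, for every sample, it is at least as close to any concave distribution function as $\mathbb F_n$ is, in the supremum norm $\|\cdot\|$. It therefore inherits the exponential bound of Dvoretzky, Kiefer and Wolfowitz (1956). Kiefer and Wolfowitz (1976) showed that, under curvature conditions, it differs from $\mathbb F_n$ by much less than $n^{-1/2}$.

For convex densities there are two natural estimators, the maximum likelihood estimator (MLE) and the least squares (LS) estimator. Groeneboom, Jongbloed and Wellner (2001), henceforth GJW, characterized both and proved them consistent. They also showed that the two have the same limit law at a point of positive, continuous curvature. Write $\hat F_n$ and $\tilde F_n$ for the respective distribution functions, and $\mathcal F$ for the class of distribution functions with a convex density on $(0,\infty)$. Dümbgen, Rufibach and Wellner (2007) proved that, for every sample,

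$$\|\tilde F_n-F\|\le 2\|\mathbb F_n-F\|,\qquad F\in\mathcal F. \tag{1.1}$$

Balabdaoui and Wellner (2007) derived from this a Kiefer–Wolfowitz theorem for the LS estimator, with rate $(\log n/n)^{3/5}$, under smoothness and curvature conditions. Chen and Wellner (2016) used (1.1) to treat densities with linear parts. Related results for log-concave densities are due to Dümbgen and Rufibach (2009) and Kim, Guntuboyina and Samworth (2018).

Less is known about the MLE. The consistency proof in GJW (Theorem 3.2) uses the sample only through $\|\mathbb F_n-F\|\to0$, and an inequality like (1.1) would be its natural quantitative form. Dümbgen, Rufibach and Wellner (2007) obtained one half of it, a lower bound for $\hat F_n-F$. The Hellinger bounds of Gao and Wellner (2009) give $\|\hat F_n-F\|=O_p(n^{-2/5})$ for bounded densities with compact support. In Banerjee and Samworth (2018), Wellner lists a Kiefer–Wolfowitz theorem for this estimator as still missing.

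We show that the other half of Marshall's inequality is false, and we determine by how much. Take for $F$ the triangular distribution and for the sample its quantiles $F^{-1}(i/(n+1))$. Then

$$\|\tilde F_n-F\|\le\frac2{n+1},\qquad\text{whereas}\qquad \|\hat F_n-F\|\sim\frac{|\zeta(\frac12)|}{2\sqrt n\,\log n},$$

where $\zeta$ is Riemann's zeta function. More generally, we find to first order, as $\delta\to0$, the largest value of $\|\hat F_n-F\|$ compatible with $\|\mathbb F_n-F\|\le\delta$. One consequence is that sampling from a distribution within Kolmogorov distance $\delta$ of $F$ can bias the MLE by $(1+o(1))\sqrt{2\delta}/\log(1/\delta)$. It can bias the LS estimator by at most $2\delta$.

The route through Marshall's inequality is thus closed, but for i.i.d. samples from $F\in\mathcal F$ its main consequences still hold. The counterexample exploits a weighted sum of deficits of $\mathbb F_n$ over logarithmically many scales. In a random sample, with high probability, there is no location at which these deficits are large on average over the scales. This yields a sub-Gaussian bound for $\sqrt n\|\hat F_n-F\|$ that is uniform over $\mathcal F$. It also yields Kiefer–Wolfowitz theorems on the whole half-line, under necessary and sufficient conditions.

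The paper is arranged as follows. Section 2 rewrites the characterization of the MLE between two knots. Section 3 contains the counterexample and the matching upper bound. Section 4 gives the exponential bounds, and Section 5 the Kiefer–Wolfowitz theory. The letter $C$ denotes absolute constants, which may change from line to line.

## 2 The estimator between two knots

This section and the next are deterministic. The sample is any $n$-tuple in $(0,\infty)$, with ties allowed, and we drop the index $n$ where convenient.

We use Lemmas 2.3 and 2.4(i) of GJW. The MLE $\hat f$ is a piecewise linear density, and it is the unique minimizer of $\int g-\int\log g\,d\mathbb F$ over nonnegative convex decreasing functions $g$. A piecewise linear function $\hat f$ in this class is the MLE if and only if

$$S(t):=\frac{t^2}2-\int_{[0,t]}\frac{t-x}{\hat f(x)}\,d\mathbb F(x)\ge0\quad\text{for }t\ge0,\ \text{with equality at each change of slope.} \tag{2.1}$$

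The *knots* of $\hat f$ are 0 and its changes of slope, the last of which is the end of its support. A *segment* is the interval between two consecutive knots. On each segment $\hat f$ is strictly decreasing.

**Lemma 2.1** *A piecewise linear convex density $\hat f$, positive at every observation, is the MLE if and only if, on every segment $[a,b]$,*

$$\hat F(b)=\mathbb F(b),\qquad I(t):=\int_a^t\frac{\hat F-\mathbb F}{\hat f^2}\,dx\ge0\quad(a\le t\le b),\qquad I(b)=0. \tag{2.2}$$

**Proof:** The right derivative $S'$ has only downward jumps. Hence (2.1) is equivalent to $S\ge0$ together with $S=S'=0$ at the knots. Beyond the last knot, $S\ge0$ then holds automatically.

Suppose that $S(a)=S'(a)=0$ and $\hat F(a)=\mathbb F(a)$, as is the case for $a=0$. On $[a,b]$ we have $dx=d\hat F/\hat f$ and $\partial_x\{(t-x)/\hat f(x)\}=-\hat f(t)/\hat f(x)^2$. Integration by parts gives, wherever $\hat f(t)>0$,

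$$S(t)=\int_{(a,t]}\frac{t-x}{\hat f(x)}\,d(\hat F-\mathbb F)(x)=\hat f(t)I(t),\qquad S'(t)=\hat f'I(t)+\frac{(\hat F-\mathbb F)(t)}{\hat f(t)},$$

where $\hat f'$ is the slope on the segment. If $\hat f(b)>0$, the conditions on $S$ over $[a,b]$ are therefore equivalent to (2.2). If $\hat f(b)=0$, then $\hat F(b)=\mathbb F(b)=1$ and $(\hat F-\mathbb F)(t)=O((b-t)^2)$. So $S(b)=0$ and $S'(b)=\hat f'I(b)$, and the equivalence holds again. Induction over the segments completes the proof. □

**Remark:** Suppose that $\hat F=\mathbb F$ at both ends of a segment and that all its observations lie at its midpoint $\bar t$. The same integration by parts gives $\hat f(t)I(t)=\frac12(t-a)^2-(b-a)(t-\bar t)_+$. This is nonnegative and has a double zero at $b$, so (2.2) holds on that segment.

Fix a segment $[a,b]$ and parametrize it by $u=\hat f(x)/\hat f(a)\in[\epsilon,1]$, where $\epsilon=\hat f(b)/\hat f(a)$. For $F\in\mathcal F$ with density $f$, put

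$$Q(u)=F(b)-F(x),\qquad \mathbb Q(u)=\mathbb F(b)-\mathbb F(x),\qquad \hat Q(u)=\hat F(b)-\hat F(x)=M(u^2-\epsilon^2).$$

Here $M\le1$, because $M$ is the area to the right of $a$ under a line that lies below $\hat f$. Given $\hat F(a)=\mathbb F(a)$, condition (2.2) reads

$$\mathbb Q(1)=\hat Q(1),\qquad J(v):=\int_\epsilon^v\frac{\mathbb Q-\hat Q}{u^2}\,du\le0\quad(\epsilon\le v\le1),\qquad J(1)=0. \tag{2.3}$$

For the MLE, define

$$g(u)=Q(u)-\hat Q(u)=(\hat F-F)(x)-(\hat F-F)(b),\qquad \rho=\sup_u|\mathbb Q(u)-Q(u)|.$$

Then $g(\epsilon)=0$ and $|g(1)|\le\rho$. The next lemma adapts the convexity argument of Dümbgen, Rufibach and Wellner (2007) to the weight $u^{-2}$. Part (ii) is their one-sided bound, with a cruder constant.

**Lemma 2.2** *Let $\epsilon<v<1$, and choose $\theta$ so that*

$$g_v(u)=g(1)\frac{u-\epsilon}{1-\epsilon}+\theta(u-\epsilon)(1-u)$$

*agrees with $g$ at $v$. Then:*

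*(i) $g\ge g_v$ on $[\epsilon,v]$, and $g\le g_v$ on $[v,1]$.*

*(ii) $g(v)\ge-5\rho$.*

*(iii) If $g(v)>\rho$, then $\theta>0$ and $g(u)\ge g(v)(u-\epsilon)/(v-\epsilon)$ on $[\epsilon,v]$. If also $\epsilon>0$, then $g(v)\le2\rho v/\epsilon$.*

**Proof:** The derivative $g'$ is a positive multiple of $f-\hat f$, so it is convex in $u$. Hence its average $g(u)/(u-\epsilon)$ is convex too. The line $g_v(u)/(u-\epsilon)$ meets this function at $v$ and at 1, which proves (i).

For (ii) we may assume $\theta<0$. On $[v,1]$ we have $(u-\epsilon)/u^2\ge(v-\epsilon)/v$. So (2.3) and (i) give

$$0\le J(1)-J(v)\le2\rho\,\frac{1-v}v-|\theta|\,\frac{v-\epsilon}v\,\frac{(1-v)^2}2 .$$

Thus $|\theta|(v-\epsilon)(1-v)\le4\rho$, and (ii) follows.

If $g(v)>\rho$, then $\theta>0$ and the line above is decreasing. This gives the lower bound for $g$ in (iii). Finally,

$$0\ge J(v)\ge\int_\epsilon^v\frac{g-\rho}{u^2}\,du\ge g(v)\frac{v-\epsilon}{2v^2}-\rho\,\frac{v-\epsilon}{\epsilon v}. \qquad □$$

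Marshall's inequality can therefore fail only through segments on which $\hat f$ drops by a large factor.

## 3 Failure of Marshall's inequality

In this section we determine

$$\Omega_n(\delta)=\sup\{\|\hat F_n-F\|:\ \|\mathbb F_n-F\|\le\delta\},$$

where the supremum is over $F\in\mathcal F$ and samples of size $n$. Since $F$ is continuous, only $\delta\ge1/(2n)$ is possible. The symbols $o$ and $O$ refer to $\delta\to0$ and are uniform in all other quantities, including $n$. We write $\zeta(s,K)$ for the Hurwitz zeta function, so that $\zeta(s,1)=\zeta(s)$.

**Theorem 3.1** *As $\delta\to0$, uniformly in $n>1/(2\delta)$,*

$$\Omega_n(\delta)=(1+o(1))\,\frac{|\zeta(\frac12,2n\delta)|}{2\sqrt n\,\log(1/\delta)}.$$

Put $K=2n\delta\ge1$ and $\ell=\log(1/\delta)$, and define

$$R(s)=s-\frac1n\#\{i\in\{0,1,\dots\}:\ i+K<ns\},\qquad Z=\int_0^\infty\frac{R(w^2)}{w^2}\,dw.$$

The count in $R(s)$ is the smallest nonnegative integer that is at least $ns-K$. So $R(s)=s$ for $0\le s\le2\delta$, and $2\delta-1/n\le R(s)\le2\delta$ for $s\ge2\delta$. Consequently

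$$\sqrt{2\delta}\le Z\le2\sqrt{2\delta},\qquad Z\sim2\sqrt{2\delta}\ \text{ if }K\to\infty. \tag{3.1}$$

Integrating up to $\sqrt{(k+K)/n}$ and letting $k\to\infty$ gives

$$\sqrt n\,Z=\lim_{k\to\infty}\Big\{2\sqrt{k+K}-\sum_{i<k}(i+K)^{-1/2}\Big\}=-\zeta(\tfrac12,K).$$

The theorem thus asserts that $\Omega_n(\delta)=(1+o(1))Z/(2\ell)$. We first construct the critical segment.

**Lemma 3.1** *Let $0\le\epsilon\le\delta$, and let $N$ be an integer with $1-4\delta\le N/n\le1$. Put $m=(N+K)/n$ and $w_i=\sqrt{(i+K)/(N+K)}$ for $0\le i<N$. Given $\beta$, put $w=\beta+(1-\beta)u$ and*

$$\hat Q(u)=\frac Nn\,\frac{u^2-\epsilon^2}{1-\epsilon^2},\qquad \mathbb Q(u)=\frac1n\#\{i:\ w_i<w\},\qquad\epsilon\le u\le1.$$

*If $\delta$ is small enough, there is a $\beta=(1+o(1))Z/\ell$ for which (2.3) holds.*

**Proof:** Let $\beta$ range over $[Z/(2\ell),2Z/\ell]$, so that $\beta$ has exact order $\sqrt\delta/\ell$. Clearly $\mathbb Q(1)=\hat Q(1)$. Since $m=N/n+2\delta$, we have $\mathbb Q-\hat Q=G-R(mw^2)$, where

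$$G(u):=mw^2-\hat Q(u)=2\delta u^2+2m\beta u(1-u)+m\beta^2(1-u)^2+e(u),\qquad0\le e(u)\le\epsilon^2. \tag{3.2}$$

Let $u_0$ correspond to $w_0=\sqrt{2\delta/m}$, so that $u_0\sim\sqrt{2\delta}$. On $[\epsilon,u_0]$ we have $\mathbb Q=0$. Hence $J\le0$ there, and $J(u_0)=-(1+o(1))\sqrt{2\delta}$.

On $[u_0,1]$ we have $u=(1+o(1))w$. Therefore

$$\int_{u_0}^1\frac{R(mw^2)}{u^2}\,du=Z-\sqrt{2\delta}+o(Z),\qquad \int_{u_0}^v\frac{G}{u^2}\,du=2m\beta\log\frac v{u_0}+O(\beta)\quad(u_0\le v\le1).$$

Adding up, $J(1)=\beta\ell-Z+o(Z)$. As $J(1)$ is continuous in $\beta$, it vanishes for some $\beta=(1+o(1))Z/\ell$. Fix this $\beta$.

Put $u_*=4\delta/\beta$, which has order $\ell u_0$. For $u_0\le v\le u_*$,

$$J(v)\le J(u_0)+O(\beta\log\ell)<0.$$

For $u\ge u_*$, (3.2) and $m\ge\frac12$ give

$$G(u)-2\delta\ge2(1-u)\{m\beta u-\delta(1+u)\}\ge0.$$

Since $R\le2\delta$, the function $J$ is nondecreasing on $[u_*,1]$. So $J\le J(1)=0$ there as well. □

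**Corollary 3.1** *Let $F(x)=1-(1-x)^2$ on $[0,1]$, and let the sample be $F^{-1}(i/(n+1))$, $1\le i\le n$. Then $\|\mathbb F_n-F\|=1/(n+1)$. For large $n$ the MLE is the triangular density on $[0,1-\beta_n]$, where $\beta_n\sim|\zeta(\frac12)|/(\sqrt n\log n)$, and $\|\hat F_n-F\|\sim\beta_n/2$.*

**Proof:** Take $\delta=1/(2n)$, $N=n$ and $\epsilon=0$ in Lemma 3.1, with $x=1-w$. The sample consists of the points $1-w_i$, so Lemma 2.1 identifies the MLE. On its support $\hat F-F=w^2-u^2=2\beta u(1-u)+\beta^2(1-u)^2$. Beyond its support $0\le\hat F-F\le\beta^2$. □

**Proof of Theorem 3.1.** *Lower bound.* Let $j=\lceil n\delta\rceil$, so that $\delta\le j/n\le2\delta$. Apply Lemma 3.1 with $N=n-2j$ and $\epsilon>0$. We will let $\epsilon\downarrow0$ with $n$ and $\delta$ fixed.

Put $a=\epsilon$ and $x=a+1-w$, and let $b$ be the value of $x$ at $u=\epsilon$. On $[a,b]$, let $\hat f$ be the linear function belonging to $\hat Q$. Extend it continuously and linearly to $[0,a]$, with mass $j/n$. Extend it in the same way to an interval $[b,c]$, with mass $j/n$ and $\hat f(c)=0$. As $\epsilon\downarrow0$, the slope on $[0,a]$ tends to $-\infty$, the slope on $[b,c]$ tends to 0, and $c\to\infty$. So $\hat f$ is a convex density for small $\epsilon$.

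Let the sample consist of the points $a+1-w_i$, together with $j$ points at $a/2$ and $j$ points at $(b+c)/2$. By Lemma 3.1, Lemma 2.1 and the remark following it, $\hat f$ is its MLE.

Put $q=j/n-\delta\in[0,\delta]$, so that $2q+m=1$. Let $F$ be the mixture of the decreasing triangular densities on $[0,a/2]$, $[0,1+a]$ and $[0,c^2]$, with weights $q$, $m$ and $q$. Up to errors that vanish uniformly with $\epsilon$, the difference $F-\mathbb F$ is as follows:

| Range of $x$ | $F-\mathbb F$ |
|---|---|
| $[0,a/2)$ | in $[0,q]$ |
| $[a/2,a]$ | $-\delta$ |
| $[a,a+1]$ | $\delta-R(mw^2)$ |
| $[a+1,(b+c)/2)$ | $\delta$ |
| $[(b+c)/2,\infty)$ | in $[-q,0]$ |

Hence, for any $\delta'>\delta$, we have $\|\mathbb F-F\|\le\delta'$ once $\epsilon$ is small. At $u=\frac12$, again up to an error that vanishes with $\epsilon$,

$$\hat F-F=G(\tfrac12)-\delta=(1+o(1))\beta/2.$$

So $\Omega_n(\delta')\ge(1+o(1))Z/(2\ell)$ whenever $\delta'>\delta\ge1/(2n)$. Now let $\delta\uparrow\delta'$, and use the continuity of $Z$ in $\delta$.

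*Upper bound.* This part also covers $\delta=1/(2n)$. Let $\|\mathbb F-F\|\le\delta$. At the knots, and beyond the last knot, $\hat F=\mathbb F$. On each segment $\rho\le2\delta$, and $\delta=o(Z/\ell)$. By Lemma 2.2(ii), it suffices to show that $g(v)\le(1+o(1))Z/(2\ell)$ whenever $g(v)>\rho$.

Put $u_1=\ell^2\sqrt\delta$ and $u_2=e^3u_1$. If $\epsilon\ge u_1$, Lemma 2.2(iii) gives $g(v)\le4\delta/u_1=o(Z/\ell)$. So let $\epsilon<u_1$, and suppose first that $v\ge u_2$.

By Lemma 2.2(iii), $Q\ge\hat Q$ on $[\epsilon,v]$. Thus $n\mathbb Q$ is a nonnegative integer that is at least $n\hat Q-K$, which means that $\mathbb Q-\hat Q\ge-R(\hat Q)$. The substitution $w^2=M(u^2-\epsilon^2)$ has $du/u^2\le\sqrt M\,dw/w^2$. Hence

$$J(u_1)\ge-\sqrt M\,Z\ge-Z.$$

On $[u_1,v]$, Lemma 2.2(i) gives $\mathbb Q-\hat Q\ge\theta(u-\epsilon)(1-u)-4\delta$. Therefore

$$0\ge J(v)\ge-Z+\theta\{\log(v/u_1)-2\}-4\delta/u_1.$$

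It follows that

$$g(v)\le2\delta+(1+o(1))\,Z\,\frac{v(1-v)}{\log(v/u_1)-2},\qquad u_2\le v<1.$$

For $v\ge\ell^{-2}$ the denominator is at least $(1+o(1))\ell/2$, and $v(1-v)\le\frac14$. This gives the required bound. For $u_2\le v<\ell^{-2}$ the right side is $o(Z/\ell)$. Finally, for $v<u_2$,

$$g(v)\le Q(u_2)\le u_2^2+g(u_2)\le o(Z/\ell). \qquad □$$

**Corollary 3.2** *(i) The smallest $C_n$ such that $\|\hat F_n-F\|\le C_n\|\mathbb F_n-F\|$ for all $F\in\mathcal F$ and all samples of size $n$ satisfies*

$$C_n\sim|\zeta(\tfrac12)|\,\frac{\sqrt n}{\log n},\qquad|\zeta(\tfrac12)|=1.460\ldots$$

*(ii) For i.i.d. sampling from a distribution function $P$ on $(0,\infty)$, let $\mathrm{bias}(P,F)$ be the almost sure value of $\limsup_n\|\hat F_n-F\|$. Then, as $\delta\to0$,*

$$\sup\{\mathrm{bias}(P,F):\ F\in\mathcal F,\ \|P-F\|\le\delta\}\sim\frac{\sqrt{2\delta}}{\log(1/\delta)}.$$

**Proof:** ad (i). We have $C_n=\sup_\delta\Omega_n(\delta)/\delta$, and values of $\delta$ bounded away from 0 contribute $O(1)$. Put $\phi(K)=-\zeta(\frac12,K)$. By Theorem 3.1, $\Omega_n(\delta)/\delta=(1+o(1))\sqrt n\,\phi(K)/(K\ell)$. Letting $K\downarrow1$ gives the lower bound.

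For $K\ge1$ we have $\phi'(K)=\frac12\zeta(\frac32,K)\le\frac12\zeta(\frac32)<1.31<\phi(1)$. Hence $\phi(K)/K\le\phi(1)$. This gives the upper bound for $K\le\log^4n$, where $\ell\sim\log n$. For larger $K$, (3.1) gives $\phi(K)/K\le2/\log^2n$.

ad (ii). The upper bound follows from Theorem 3.1, (3.1) and the Glivenko–Cantelli theorem. For the lower bound, choose $n_0$ with $n_0\delta$ large, and a sample and an $F$ that nearly attain $\Omega_{n_0}(\delta)$. Let $P$ be the empirical distribution function of this sample and $\hat f$ its MLE.

Under sampling from $P$, the weights of the finitely many atoms converge almost surely. Since $\hat f_n(x)\le1/x$, every subsequence of $(\hat f_n)$ has a further subsequence converging pointwise to a convex function. By Fatou's lemma the limit minimizes $\int g-\int\log g\,dP$, so it equals $\hat f$. Scheffé's lemma gives $\|\hat F_n-\hat F\|\to0$, and the claim follows. □

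## 4 Exponential bounds for random samples

From now on $X_1,X_2,\dots$ are i.i.d. with distribution function $F\in\mathcal F$. In this section we bound the error on all segments simultaneously, in terms of their probabilities.

Let $\mathbb U$ be the empirical measure of the uniform variables $F(X_1),\dots,F(X_n)$. For $y\ge0$ and $0<p\le1$, put

$$\lambda(p)=y+\log(e/p),\qquad\Delta(p)=\sqrt{p\lambda(p)/n}+\lambda(p)/n.$$

Note that $p\lambda(p)$ is increasing. The largest deficit of $\mathbb U$ within distance $t$ to the left of $s$ is

$$d_s(t)=\sup\{t'-\mathbb U(s-t',s]:\ 0\le t'\le t\wedge s\}.$$

**Lemma 4.1** *With probability at least $1-Ce^{-y}$, both of the following hold.*

*(a) $|\mathbb U(A)-|A||\le C\Delta(p)$ for all $0<p\le1$ and all intervals $A\subset[0,1]$ of length $|A|\le p$.*

*(b) For all $s\in[0,1]$, $0<p\le1$ and $0<u_1\le\frac12$,*

$$\int_{u_1}^1\frac{d_s(3pu^2)}{u^2}\,du\le C\sqrt{\frac{p\lambda(p)}n}\,\log\frac1{u_1}.$$

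Inserting (a) into the integral would lose a factor of up to $\sqrt{\log(1/u_1)}$. The proof avoids this loss by the first moment argument familiar from branching random walks.

**Proof:** ad (a). The oscillation inequality of Mason, Shorack and Wellner (Shorack and Wellner (1986), Inequality 14.2.1) gives

$$\Pr\Big(\sup_{|A|\le p}|\mathbb U(A)-|A||>C\{\sqrt{pz/n}+z/n\}\Big)\le Cp^{-1}e^{-z}.$$

Apply this with $p=2^{-k}$ and $z=y+2k$, and sum over $k\ge0$.

ad (b). Put $t_k=2^{2-k}$. For $k_1\ge0$ and $\sigma\in t_{k_1}\mathbb Z\cap[0,1]$, consider the disjoint intervals

$$A_k=(\sigma-t_k,\sigma-t_{k+1}]\quad(0\le k<k_1),\qquad A_{k_1}=(\sigma-t_{k_1},\sigma+t_{k_1}],$$

each intersected with $[0,1]$. Let $D(A)$ be the supremum of $|A'|-\mathbb U(A')$ over subintervals $A'$ of $A$, and put $z_k=D(A_k)\sqrt{n/t_k}$. We claim that, with probability at least $1-e^{-y}$,

$$\sum_{k=0}^{k_1}z_k^2\le40(y+3k_1+3)\qquad\text{for all }k_1\text{ and }\sigma. \tag{4.1}$$

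Removing points from $n\mathbb U$ can only increase the $z_k$, and a Poisson($n$) variable is at most $n$ with probability at least $\frac12$. So, at the cost of a factor 2 in the probability of failure, we may take $n\mathbb U$ to be a Poisson process of rate $n$. The $z_k$ are then independent.

For an interval $A$ of length $t$, the deficit $D(A)$ is at most twice the maximal absolute value of the centered process started at the left end of $A$. For $z\le\sqrt{nt}$, the maximal form of Bernstein's inequality gives

$$\Pr\big(D(A)>z\sqrt{t/n}\big)\le2e^{-z^2/10}.$$

For larger $z$ the probability is zero, since $D(A)\le t$. As $|A_k|\le2t_k$, we get $\Pr(z_k>z)\le2e^{-z^2/20}$, and hence $Ee^{z_k^2/40}\le3$. There are at most $2^{k_1+1}$ values of $\sigma$. So (4.1) fails with probability at most

$$2e^{-y}\sum_{k_1\ge0}(6/e^3)^{k_1+1}\le e^{-y}.$$

Now assume (4.1), and let $s$, $p$ and $u_1$ be given. Let $k_0$ and $k_1$ be the largest indices with $t_{k_0}\ge3p$ and $t_{k_1}\ge3pu_1^2$. Choose $\sigma$ with $\sigma\le s<\sigma+t_{k_1}$. For $k\le k_1$, the intervals $A_k,\dots,A_{k_1}$ cover $(s-t_k,s]\cap[0,1]$. Thus $d_s(t_k)\le n^{-1/2}\sum_{i=k}^{k_1}t_i^{1/2}z_i$.

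Put $L=k_1-k_0+1$. The integral in (b) is at most

$$C\sqrt p\sum_{k=k_0}^{k_1}\frac{d_s(t_k)}{\sqrt{t_k}}\le C\sqrt{\frac pn}\sum_{k=k_0}^{k_1}z_k\le C\sqrt{\frac pn}\,\sqrt{L(y+k_0+L)}\le CL\sqrt{\frac{p(y+k_0+1)}n},$$

by the Cauchy–Schwarz inequality and (4.1). Since $L\le C\log(1/u_1)$ and $k_0+1\le C\log(e/p)$, this proves (b). □

**Theorem 4.1** *For all $F\in\mathcal F$, $n\ge1$ and $y\ge0$, the following holds with probability at least $1-Ce^{-y}$. For every segment $[a,b]$ of the MLE and every $p\in[F(b)-F(a),1]$,*

$$\sup_{[a,b]}|\hat F_n-\mathbb F_n|+\sup_{x\in[a,b]}|(\hat F_n-F)(x)-(\hat F_n-F)(b)|\le C\Delta(p).$$

**Proof:** We work on the event of Lemma 4.1, in the notation of Section 2. With $s=F(b)$ we have $\mathbb Q(u)=\mathbb U(s-Q(u),s]$, so $\rho\le C\Delta(p)$. Also $\hat F-\mathbb F=g+(\mathbb Q-Q)$. By Lemma 2.2(ii), it remains to bound $g(v)$ from above when $g(v)>\rho$. If $\epsilon\ge e^{-6}v$, Lemma 2.2(iii) does this.

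Otherwise, replace $u,\epsilon,M$ by $u/v,\epsilon/v,Mv^2$. In the new coordinate the point under consideration is 1, and

$$\epsilon<e^{-6},\qquad J(1)\le0,\qquad g(u)\ge g(1)(u-\epsilon)\ \text{ on }[\epsilon,1].$$

Put $p_0=Q(1)\le p$. Then $g(1)\le p_0$. Also $M\le2p_0$, because $M(1-\epsilon^2)=p_0-g(1)$.

Let $C_1$ be the constant in Lemma 4.1(b), and put $\theta_0=3C_1\Delta(p)$. Suppose that $g(1)>e^6\theta_0$. Then $u_1:=\max(\epsilon,\theta_0/p_0)<e^{-6}$. Since $\mathbb Q\ge0$,

$$J(u_1)\ge-M(u_1-\epsilon)\ge-2\theta_0.$$

On $[u_1,1]$, the function $Q_*(u)=\hat Q(u)+\theta_0(u-\epsilon)$ satisfies $Q_*\le Q$ and $Q_*\le3p_0u^2$. Hence

$$\mathbb Q(u)\ge\mathbb U(s-Q_*(u),s]\ge Q_*(u)-d_s(3p_0u^2).$$

Lemma 4.1(b), applied with $p_0$, now gives

$$J(1)\ge-2\theta_0+\theta_0\Big(\log\frac1{u_1}-1\Big)-C_1\Delta(p)\log\frac1{u_1}\ge\Big(\frac{\theta_0}2-C_1\Delta(p)\Big)\log\frac1{u_1}>0.$$

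This contradicts $J(1)\le0$. So $g(1)\le3e^6C_1\Delta(p)$. □

**Corollary 4.1** *(Dvoretzky–Kiefer–Wolfowitz inequality for the MLE.) For all $n\ge1$ and $z>0$,*

$$\sup_{F\in\mathcal F}\Pr\big(\sqrt n\,\|\hat F_n-F\|>z\big)\le Ce^{-z^2/C}.$$

**Proof:** Take $p=1$ in Theorem 4.1 and in Lemma 4.1(a), and recall that $\hat F_n=\mathbb F_n=1$ beyond the last knot. With probability at least $1-Ce^{-y}$ we get $\|\hat F_n-F\|\le\min\{1,C\Delta(1)\}\le C\sqrt{(1+y)/n}$. □

## 5 Kiefer–Wolfowitz theory

We now determine when $\hat F_n$ is close to $\mathbb F_n$, and how close. Let $f''$ be the second derivative of $f$, which exists almost everywhere. Put

$$\gamma=\operatorname*{ess\,inf}_{\{f>0\}}\frac{f''}{f^3}\in[0,\infty),\qquad r_n=\frac{\log n}n.$$

The ratio $f''/f^3$ also appears among the hypotheses of Balabdaoui and Wellner (2007). We have $\gamma>0$, for instance, for the exponential density and for the density $3(1-x)_+^2$ used as an example in GJW.

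**Theorem 5.1** *Let $F\in\mathcal F$. Then $\sqrt n\|\hat F_n-\mathbb F_n\|\to0$ in probability if and only if $f$ is strictly convex on $\{f>0\}$.*

**Theorem 5.2** *For every $F\in\mathcal F$, almost surely,*

$$\frac{\gamma^{-1/5}}{100}\le\liminf_{n\to\infty}\,r_n^{-3/5}\inf_{H\in\mathcal F}\|H-\mathbb F_n\|\le\limsup_{n\to\infty}\,r_n^{-3/5}\|\hat F_n-\mathbb F_n\|\le C\gamma^{-1/5},$$

*where $\gamma^{-1/5}=\infty$ if $\gamma=0$.*

Thus $\gamma>0$ is necessary and sufficient for the rate $r_n^{3/5}$. When it holds, no estimator in $\mathcal F$ approximates $\mathbb F_n$ better than the MLE by more than an absolute factor, asymptotically. For the sharpness of the corresponding rate in monotone regression, see Durot and Tocquet (2003).

Both proofs use third differences. For an interval $[a,a+3h]$, put

$$\nabla H=H(a+3h)-3H(a+2h)+3H(a+h)-H(a).$$

Let $B$ be the density of a sum of three independent uniform variables on $[0,1]$. Then $0\le B\le1$, and $B\ge\frac12$ on $[1,2]$. Three integrations give

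$$\nabla F=h^2\int B\Big(\frac{x-a}h\Big)\,df'(x)\ge0,\qquad F\in\mathcal F. \tag{5.1}$$

In particular,

$$8\|H-\mathbb F_n\|\ge-\nabla\mathbb F_n\qquad\text{for every }H\in\mathcal F. \tag{5.2}$$

**Proof of Theorem 5.1.** Suppose that $f$ is affine and positive on some $[a,a+3h]$. Then $\nabla F=0$, and $\sqrt n\,\nabla\mathbb F_n$ has a nondegenerate centered normal limit. By (5.2), the convergence fails.

Suppose instead that $f$ is strictly convex on $\{f>0\}$, and fix $k\ge3$. On each of the compact intervals $[F^{-1}(i/k),F^{-1}((i+1)/k)]$, $0\le i\le k-2$, the function $F$ has positive distance from the quadratic polynomials. A segment of probability at least $3/k$ contains one of these intervals, and $\hat F_n$ is quadratic on it. So, by Corollary 4.1, with probability tending to one every segment has probability less than $3/k$. Apply Theorem 4.1 with $p=3/k$, and let first $n$, then $k$, then $y$ tend to infinity. □

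**Proof of Theorem 5.2.** *Upper bound.* Assume $\gamma>0$. By the Borel–Cantelli lemma, almost surely the conclusion of Theorem 4.1 holds with $y=2\log n$ for all large $n$. For $p\ge r_n^{1/2}$ we then have $\Delta(p)\le C\sqrt{pr_n}$.

Consider a segment $[a,a+3h]$ of probability $p\ge r_n^{1/2}$, and let $p'$ be the probability of its middle third. Since $\nabla\hat F_n=0$ on a segment,

$$p-3p'=\nabla F=\nabla(F-\hat F_n)\le C\sqrt{pr_n}.$$

For large $n$ the right side is at most $p/2$, so $p'\ge p/6$. On the other hand, $df'\ge\gamma f^3\,dx$. By (5.1) and Hölder's inequality,

$$\nabla F\ge\frac{\gamma h^2}2\int_{a+h}^{a+2h}f^3\,dx\ge\frac\gamma2\,p'^3.$$

Hence $\gamma p^3\le C\sqrt{pr_n}$. So, for large $n$, every segment satisfies

$$F(b)-F(a)\le C\gamma^{-2/5}r_n^{1/5}. \tag{5.3}$$

Theorem 4.1, with $p$ equal to the right side of (5.3), gives the upper bound.

*Lower bound.* Let $\gamma'>\gamma$. The right derivative $f'$ is differentiable at some point $x_1>0$ with $f(x_1)>0$ and $f''(x_1)<\gamma'f(x_1)^3$. So there is an $x_2>x_1$ such that

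$$c_0:=f(x_2)>0,\qquad f'(x_2)-f'(x_1)\le\gamma'c_0^3(x_2-x_1).$$

Define $h$ by $c_0h=\frac1{10}\gamma'^{-2/5}r_n^{1/5}$. For large $n$, the interval $[x_1,x_2]$ contains at least $(x_2-x_1)/(4h)$ nonoverlapping blocks of length $3h$. By (5.1), the values of $\nabla F$ on these blocks sum to at most $h^2\gamma'c_0^3(x_2-x_1)$. So at least half of the blocks have $\nabla F\le8\gamma'(c_0h)^3$. Their number $k$ satisfies $k\ge n^{1/6}$ for large $n$.

By Komlós, Major and Tusnády (1975), for each $n$ there is, on a suitable probability space, a Brownian motion $W$ such that

$$\big\|\mathbb F_n-F-n^{-1/2}\{W\circ F-W(1)F\}\big\|\le Cr_n$$

with probability $1-O(n^{-2})$. We may also assume $|W(1)|\le\sqrt n$. On the $k$ blocks, the variables $\nabla(W\circ F)$ are independent and centered normal, with variances at least $c_0h$. For large $k$, each is below $-\sqrt{c_0h\log k}$ with probability at least $k^{-2/3}$. So at least one is, except with probability $\exp(-k^{1/3})$. On that block,

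$$\nabla\mathbb F_n\le16\gamma'(c_0h)^3-\sqrt{c_0hr_n/6}+8Cr_n\le-\tfrac1{10}\,\gamma'^{-1/5}r_n^{3/5}$$

for large $n$. The exceptional probabilities are summable. Apply (5.2) and the Borel–Cantelli lemma, and let $\gamma'\downarrow\gamma$ along a sequence. □

**Remark:** Lemma 4.2 of GJW bounds the gap between the two knots that surround a given point of positive, continuous curvature. When $\gamma>0$, (5.3) bounds the probabilities of all gaps at once, up to both ends of the support, without continuity of $f''$.
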